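\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\Hs}{\mathbb H}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
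\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Bs}{B_{\mathrm{sing}}}
\newcommand{\Br}{B_{\mathrm{reg}}}
\newcommand{\pl}{{\pi_\lambda}}
\newcommand{\hp}{\widehat\pi}

\title{Singular Active Trace and the Pathwise Stability Threshold of\\ Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask for which step sizes the Moreau--Yosida unadjusted Langevin algorithm (MYULA) is stable along its sample paths. The target is $\pi\propto e^{-f-g}$, with $f$ smooth and strongly convex and $g$ convex and Lipschitz. The step size is $h=\theta\lambda$, where $\lambda$ is the smoothing parameter. As $\lambda\to0$ the invariant law tends to $\pi$ for every $\theta$, but the known contraction estimates stop at $\theta=2$. We show that the remaining range is governed by the singular active trace $\Bs$, the $\pi$-weighted mass of the singular part of $\Delta g$. The mean-square growth rate of the Jacobian of the chain converges to the value of an explicit variational problem. This value is negative for all $\theta$ if $\Bs=0$. Otherwise it changes sign at a ratio
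\[
  2<\theta_*\le 2+\frac{2\Br}{\Bs},
\]
where $\Br$ is the mean of the absolutely continuous part of $\Delta(f+g)$. Below $\theta_*$, chains that share their noise merge exponentially fast. Above $\theta_*$, second moments of pathwise derivatives grow exponentially. For polyhedral $g$, the sum of the Lyapunov exponents converges to
\[
  \frac{\log|1-\theta|}{\theta}\,\Bs-\Br .
\]
When this number is positive, chains that share their noise do not merge, however small the step and despite strong convexity. The centered elastic net has $\theta_*=1+d/\E_\pi g$. Every generalized lasso with a large enough weight is chaotic at any given $\theta>2$. Group lasso with blocks of size at least two has $\theta_*=\infty$.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Many posterior distributions in sparse estimation and imaging have the form
\[
  \pi(x)\propto\exp\{-f(x)-g(x)\},\qquad x\in\R^d,
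\]
with a smooth term $f$ and a convex nonsmooth penalty $g$. MYULA \cite{DMP} samples them by taking Euler steps for the Langevin diffusion of $f+g_\lambda$, where $g_\lambda$ is the Moreau envelope of $g$. The Hessian $H_\lambda$ of $g_\lambda$ can be as large as $1/\lambda$, so the step size $h$ is traditionally kept below $2\lambda$.

Xin and Zhang \cite{XZ1} showed that the leading error in the law of the chain depends on an average of the \emph{active trace} $a_\lambda=\tr H_\lambda$, and not on its maximum. Their one-step recursion imposes no relation between $h$ and $\lambda$. It implies that the invariant law of MYULA converges to $\pi$ as $\lambda\to0$ with any fixed ratio
\[
  \theta=h/\lambda
\]
(see Lemma~\ref{lem:stationary}). For $\theta>2$, however, the Euler map overshoots and expands on the active set. This raises a question. \emph{Does averaging remove this instability, or is the instability only invisible in the law of the chain?}

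To answer it we fix the noise and study the Jacobian $J_n$ of the $n$-th iterate with respect to the starting point. This matrix controls couplings by common random numbers. It is also what automatic differentiation propagates when a sampler is differentiated with respect to data.

The answer depends on a splitting of the active trace that its average does not detect. As $\lambda\to0$, the measure $a_\lambda\dd x$ converges to the distributional Laplacian of $g$. Let $\sigma$ be the singular part of this measure and $\nu$ its normal direction (Section~\ref{sec:hessian}). We call
\[
  \Bs=\int\pi\dd\sigma
\]
the \emph{singular active trace}. The rest of the mean Laplacian of $f+g$ is denoted by $\Br$. For every convex Lipschitz $g$, Theorem~\ref{thm:main} gives
\[
  \lim_{\lambda\to0}\ \limsup_{n\to\infty}\frac{\log\E\norm{J_n}^2}{nh}
  =\sup_{\norm M_{L^2(\pi)}=1}
  \left\{\theta\int\ip{\nu}{M\nu}^2\,\pi\dd\sigma-\cE(M)\right\}.
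\]
Here $M$ ranges over symmetric matrix fields and $\cE$ is a positive energy that does not involve $\theta$. The term containing $\theta$ is a discretization effect that does not vanish with the step size. It creates a finite critical ratio $\theta_*>2$ exactly when $\Bs>0$.

A heuristic explains the formulas. Near a kink of codimension one, the active set is a slab of width of order $\lambda$. The chain lands in such slabs about $\Bs/\theta$ times per unit time. Each landing multiplies the normal component of a tangent vector by $1-\theta$. The resulting growth rates of the mean, the second moment and the logarithm are
\[
  -\Bs,\qquad(\theta-2)\Bs,\qquad\frac{\log|1-\theta|}{\theta}\Bs .
\]
Derivatives of expectations involve only the first rate, which is free of $\theta$. Sample paths feel the other two.

Our contributions are the following.
\begin{enumerate}
\item We identify the limit of the squared Moreau curvature $\lambda H_\lambda\otimes H_\lambda$ for every convex Lipschitz penalty; see Lemma~\ref{lem:square}.
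\item We find the exact small-step threshold for mean-square stability. This extends exponential merging under common noise from $\theta<2$ to $\theta<\theta_*$, and shows that pathwise derivatives explode beyond $\theta_*$; see Theorem~\ref{thm:main}.
\item For polyhedral penalties we compute the limiting sum of the Lyapunov exponents, and prove that synchronization fails when it is positive; see Theorem~\ref{thm:chaos}.
\item We evaluate these criteria for the elastic net, the generalized lasso and group penalties. Anisotropic and isotropic total variation fall on opposite sides of the dichotomy; see Section~\ref{sec:examples}.
\end{enumerate}

Section~\ref{sec:related} reviews earlier work. Sections~\ref{sec:prelim} and~\ref{sec:setup} give the notation and assumptions. Section~\ref{sec:main} treats mean-square growth, and Section~\ref{sec:chaos} treats almost sure growth. Section~\ref{sec:examples} contains the examples. Two auxiliary lemmas are proved in the appendices.

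\section{Related Work}\label{sec:related}

\subsection{Step-size restrictions for MYULA}

Let $f$ be $m$-strongly convex with $L_f$-Lipschitz gradient, and put $L_\lambda=L_f+\lambda^{-1}$. The Euler map has Lipschitz constant at most $\max\{1-mh,\,hL_\lambda-1\}$. This is the usual source of contraction for unadjusted Langevin chains \cite{DM}. It requires $hL_\lambda<2$, and hence $\theta<2$. The original analysis of MYULA takes $hL_\lambda\le1$ \cite{DMP}, and stabilized integrators were introduced to relax this limit \cite{PVZ}.

The active-trace analysis \cite{XZ1} gives $\widetilde O(\eps^{-2})$ iterations for structured penalties. Its authors later obtained $\widetilde O(\eps^{-4/3})$ \cite{XZ2} and $\widetilde O(\eps^{-1})$ \cite{XZ3} for general convex Lipschitz penalties. Both improvements use the contraction above; see \cite[Proposition~3.3]{XZ3}. The step sizes in all three complexity bounds are in the classical range, so our results do not conflict with them. At the other extreme, subgradient Langevin schemes, which correspond to $\lambda=0$, are accurate in law \cite{DMM,Lehec}. We know of no earlier result on the growth of the Jacobian of MYULA for a nonsmooth penalty and $\theta>2$.

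\subsection{Tangent processes and synchronization}

Assaraf, Jourdain, Leli\`evre and Roux \cite{AJLR} bound pathwise derivatives of smooth diffusions in $L^2$, uniformly in time, through a Feynman--Kac functional of the smallest Hessian eigenvalue. Related contraction criteria appear in \cite{CFG,Monmarche}. Synchronization by common noise is studied in \cite{FGS}. The description of moment exponents as principal eigenvalues is classical \cite{Arnold}. For a strongly convex potential the diffusion always contracts, so the instability found here comes entirely from the scheme.

For smooth coefficients and under nondegeneracy conditions, Lyapunov exponents of discretizations converge to those of the diffusion \cite{GT}. In our setting the limit depends on $h/\lambda$. Kong and Tao \cite{KT} showed that gradient descent becomes chaotic when its step does not resolve a small oscillating part of the objective. Here the potential is strongly convex, and the unresolved region has vanishing probability.

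\subsection{Sources of the techniques}

Lemma~\ref{lem:square} uses Minty's parametrization of the graph of $\partial g$. Alberti and Ambrosio \cite{AA} used it to describe the derivative of a monotone map, and the linear part of the lemma is essentially theirs. Lemma~\ref{lem:trace} is a weighted form of the integration by parts that bounds the mean curvature in \cite{XZ2,XZ3}. Appendix~\ref{app:girsanov} uses Nelson's hypercontractive method for Feynman--Kac functionals. Lemma~\ref{lem:nosync} compares expansion with the number of branches, as is done for piecewise expanding maps \cite{Saussol}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $\norm\cdot$ for the Euclidean norm of a vector, matrix or tensor, and $\norm\cdot_\op$ for the operator norm. The norm and inner product of $L^2(\mu)$ are $\norm\cdot_\mu$ and $\ip\cdot\cdot_\mu$. A probability measure and its density share one symbol. A \emph{field} is a map from $\R^d$ to the symmetric $d\times d$ matrices. The heat semigroup is $P_t\phi(x)=\E\phi(x+\sqrt{2t}\,\xi)$ with $\xi\sim N(0,I)$.

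Constants $C$ may depend on $f$, $g$, $d$ and $\theta$. They do not depend on $\lambda$, $h$ or the iteration number.

\subsection{Moreau--Yosida regularization}

Let $g$ be convex and $G$-Lipschitz, and let $g_\lambda(x)=\min_y\{g(y)+\norm{x-y}^2/(2\lambda)\}$, with minimizer $\prox_{\lambda g}(x)$. We use the following standard facts; see \cite[Sections~3.3 and~5.3]{XZ1}. Every $x$ has a unique representation
\begin{equation}\label{eq:minty}
  x=p+\lambda y,\quad y\in\partial g(p),
  \qquad\text{and in it}\qquad p=\prox_{\lambda g}(x),\quad y=\nabla g_\lambda(x).
\end{equation}
The gradient $\nabla g_\lambda$ is $\lambda^{-1}$-Lipschitz and bounded by $G$, and $0\le g-g_\lambda\le G^2\lambda/2$. We fix a Borel version $H_\lambda$ of its a.e.\ derivative with $0\preceq H_\lambda\preceq\lambda^{-1}I$ everywhere, and set $a_\lambda=\tr H_\lambda$. Since the graph of $\partial g$ is closed, \eqref{eq:minty} gives
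\begin{equation}\label{eq:gradconv}
  \nabla g_\lambda(x')\to\nabla g(x)\qquad\text{as }\lambda\to0,\ x'\to x,
\end{equation}
at every point $x$ where $g$ is differentiable.

\subsection{The Hessian measure of a convex function}\label{sec:hessian}

The distributional Hessian $D^2g$ is a Radon measure with positive semidefinite values \cite[Section~6.3]{EG}. Alberti's theorem \cite{Alberti} states that the singular part of the derivative of a map of locally bounded variation has a rank-one density with respect to its total variation. Applied to $\nabla g$, it gives
\begin{equation}\label{eq:decomp}
  D^2g=\nabla^2g\dd x+\nu\nu^\top\sigma .
\end{equation}
Here $\nabla^2g\succeq0$ is locally integrable, $\sigma\ge0$ is singular with respect to Lebesgue measure, and $\nu$ is a Borel unit vector field. Thus $\sigma=0$ if and only if $g\in W^{2,1}_{\mathrm{loc}}$. For $g(x)=|x_1|$, the measure $\sigma$ is twice the surface measure of $\{x_1=0\}$, and $\nu=e_1$.

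\section{Problem Setup and Standing Assumptions}\label{sec:setup}

We work under the hypotheses of \cite{XZ1}.

\begin{assumption}[Smooth part]\label{ass:f}
$f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$ with $m>0$. We put $\tau_f=\sup_x\Delta f(x)$.
\end{assumption}

\begin{assumption}[Nonsmooth part]\label{ass:g}
$g:\R^d\to\R$ is convex and $G$-Lipschitz.
\end{assumption}

Let $U=f+g$ and $U_\lambda=f+g_\lambda$, and let $\pi\propto e^{-U}$ and $\pl\propto e^{-U_\lambda}$ be the corresponding continuous densities. Then
\begin{equation}\label{eq:ratio}
  e^{-G^2\lambda/2}\le\pl/\pi\le e^{G^2\lambda/2}.
\end{equation}
Let $\Hs$ be the Sobolev space with norm $\norm\phi_\Hs=\norm\phi_\pi+\norm{\nabla\phi}_\pi$, for functions or for fields. The class $C_c^\infty$ is dense in $\Hs$. By \eqref{eq:ratio}, replacing $\pi$ by $\pl$ changes these norms by a factor $1+O(\lambda)$.

Throughout, $\theta>0$ is fixed, $h=\theta\lambda$, and $\lambda\le1$ is so small that $hL_f\le1/2$. MYULA is the chain
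\[
  X_{k+1}=T_h(X_k)+\sqrt{2h}\,\xi_{k+1},\qquad T_h(x)=x-h\nabla U_\lambda(x),
\]
with independent standard Gaussian vectors $\xi_k$. Its kernel is $Q$. We write $X_k^x$ for the chain started at $x$, with the same noise for all $x$.

\begin{lemma}[Invariant law]\label{lem:invariant}
For all $x$, $y$ and $k$,
\begin{equation}\label{eq:coarse}
  \norm{X_k^x-X_k^y}^2\le(1-mh)^k\norm{x-y}^2+8hG^2/m .
\end{equation}
The chain has a unique invariant law $\hp$. This law has a bounded density, $\int e^{\norm x}\dd\hp<\infty$, and $\int\norm x^2\dd\hp\le C$. From every starting point, time averages of bounded Borel functions converge almost surely to their $\hp$-means.
\end{lemma}

The proof is in Appendix~\ref{app:invariant}. The a.e.\ derivative of $T_h$ and its products along the chain are
\[
  A=I-h\nabla^2f-hH_\lambda,\qquad
  J_{k,n}=A(X_{n-1})\cdots A(X_k),\qquad J_n=J_{0,n},
\]
with $J_{n,n}=I$. Both $\norm A_\op$ and $\Lip(T_h)$ are at most $1+\theta$.

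As a model for differentiation with respect to data, replace $f(x)$ by $f(x)-\ip bx$, and keep $X_0$ and the noise fixed. The derivative of $X_n$ with respect to $b$ at $b=0$ is almost surely
\begin{equation}\label{eq:Y}
  Y_n=h\sum_{k=1}^nJ_{k,n}.
\end{equation}

\begin{definition}[Mean-square exponent]
With $X_0\sim\hp$, set
\[
  \Gamma_\lambda(\theta)=\limsup_{n\to\infty}\frac1{nh}\log\E\norm{J_n}^2 .
\]
\end{definition}

\section{Main Result: Singular Active Trace and the Critical Ratio}\label{sec:main}

The limit of $\Gamma_\lambda(\theta)$ is expressed through the decomposition \eqref{eq:decomp}.

\begin{definition}[Singular active trace and critical ratio]\label{def:main}
Write $\nabla^2U=\nabla^2f+\nabla^2g$, and set
\[
  \Bs=\int\pi\dd\sigma,\qquad \Br=\int\tr\nabla^2U\dd\pi .
\]
For a field $M\in C_c^\infty$, let
\begin{align*}
  \cS(M)&=\int\ip\nu{M\nu}^2\,\pi\dd\sigma,\\
  \cE(M)&=\norm{\nabla M}_\pi^2+2\int\tr(M^2\nabla^2U)\dd\pi+2\int\norm{M\nu}^2\,\pi\dd\sigma .
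\end{align*}
With $\inf\emptyset=\infty$, define
\[
  \Gamma(\theta)=\sup_{\norm M_\pi=1}\{\theta\cS(M)-\cE(M)\},
  \qquad
  \theta_*=\inf_{\cS(M)>0}\frac{\cE(M)}{\cS(M)} .
\]
\end{definition}

The density $\pi$ is locally Lipschitz and has Gaussian decay. Integration by parts with a cutoff therefore gives
\begin{equation}\label{eq:fisher}
  \int\tr\nabla^2g\dd\pi+\Bs=\int\ip{\nabla g}{\nabla U}\dd\pi,
  \qquad
  \Br+\Bs=\norm{\nabla U}_\pi^2<\infty .
\end{equation}

\begin{theorem}[Pathwise stability threshold]\label{thm:main}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, the following hold.
\begin{enumerate}[label=(\roman*)]
\item For every $\theta>0$, $\Gamma(\theta)$ is finite and $\lim_{\lambda\to0}\Gamma_\lambda(\theta)=\Gamma(\theta)$.
\item If $\Bs=0$, then $\theta_*=\infty$. Otherwise $2<\theta_*\le2+2\Br/\Bs$.
\item If $\theta<\theta_*$, then $\Gamma(\theta)\le-2m(1-\theta/\theta_*)$. For all sufficiently small $\lambda$,
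\begin{equation}\label{eq:twopoint}
  \limsup_{n\to\infty}\frac1{nh}\log\E\norm{X_n^x-X_n^y}^2\le\Gamma_\lambda(\theta)<0
  \qquad\text{for all }x,y\in\R^d,
\end{equation}
and the stationary chain satisfies $\sup_n\E\norm{Y_n}^2<\infty$.
\item If $\theta>\theta_*$, then $\Gamma(\theta)>0$. For all sufficiently small $\lambda$, the stationary chain satisfies
\[
  \limsup_{n\to\infty}\frac1{nh}\log\E\norm{Y_n}^2=\Gamma_\lambda(\theta)>0 .
\]
\end{enumerate}
\end{theorem}

\begin{remark}
No structure is imposed on $g$. In particular, $\sigma$ may have a Cantor part, which contributes in the same way as a kink. The limit $n\to\infty$ is taken first, so parts (iii) and (iv) describe the long-time behavior of a fixed algorithm.
\end{remark}

The proof is completed in Section~\ref{sec:proof}. We first find the limit of the one-step quadratic form. We then compute the growth rate when the matrices $A$ are evaluated along the Langevin diffusion, which is reversible. Finally we transfer this rate to MYULA.

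\subsection{The Limit of the Squared Moreau Curvature}

\begin{lemma}[Squared curvature detects the singular part]\label{lem:square}
For every continuous compactly supported field $M$, as $\lambda\to0$,
\[
  \int\tr(MH_\lambda)\dd x\to\int\tr(M\dd D^2g),
  \qquad
  \lambda\int\tr(MH_\lambda MH_\lambda)\dd x\to\int\ip\nu{M\nu}^2\dd\sigma .
\]
\end{lemma}

\begin{proof}
Put $p=\prox_g$, $y=\nabla g_1$ and $x_\lambda(z)=p(z)+\lambda y(z)$. By \eqref{eq:minty}, $\nabla g_\lambda(x_\lambda(z))=y(z)$, and $x_\lambda$ is a bijection with inverse $x\mapsto x+(1-\lambda)\nabla g_\lambda(x)$. Both maps are Lipschitz.

Let $1\ge s_1\ge\dots\ge s_d\ge0$ be the eigenvalues of $H_1(z)=Dy(z)=I-Dp(z)$, with measurable orthonormal eigenvectors $v_i$. By the chain rule, for a.e.\ $z$,
\[
  Dx_\lambda(z)\,v_i=(1-s_i+\lambda s_i)\,v_i,
  \qquad
  H_\lambda(x_\lambda(z))\,v_i=\frac{s_i}{1-s_i+\lambda s_i}\,v_i .
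\]
Introduce the following numbers in $[0,1]$:
\[
  w_i^\lambda=s_i\prod_{j\ne i}(1-s_j+\lambda s_j),
  \qquad
  r_i^\lambda=\frac{\lambda s_i}{1-s_i+\lambda s_i}.
\]
The substitution $x=x_\lambda(z)$ gives
\begin{align}
  \int\tr(MH_\lambda)\dd x&=\int\sum_iw_i^\lambda\,\ip{v_i}{M(x_\lambda)v_i}\dd z,\label{eq:lin}\\
  \lambda\int\tr(MH_\lambda MH_\lambda)\dd x&=\int\sum_{i,j}w_i^\lambda r_j^\lambda\,\ip{v_i}{M(x_\lambda)v_j}^2\dd z.\label{eq:quad}
\end{align}
The integrands are uniformly bounded. They vanish outside a fixed ball, because $\norm{x_\lambda(z)-z}\le G$. So dominated convergence applies, with
\[
  x_\lambda\to p,\qquad
  w_i^\lambda\to w_i:=s_i\prod_{j\ne i}(1-s_j),\qquad
  r_j^\lambda\to\mathbf 1\{s_j=1\}.
\]
Since $g_\lambda\to g$ uniformly, $H_\lambda\to D^2g$ as distributions. Hence \eqref{eq:lin} shows that $D^2g=p_\#(\sum_iw_iv_iv_i^\top\dd z)$, and it proves the first claim.

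Let $E$ be the set where $p$ is differentiable and $s_1=1$, that is, $\det Dp=0$. If $s_j=1$, then $w_i=0$ for all $i\ne j$. Hence only the term $i=j=1$ survives in the limit of \eqref{eq:quad}, and that limit is
\begin{equation}\label{eq:limitE}
  \int_Ew_1\,\ip{v_1}{M(p)v_1}^2\dd z .
\end{equation}
By the area formula \cite[Section~3.3]{EG}, $p(E)$ is Lebesgue-null, and $p^{-1}(N)\setminus E$ is null whenever $N$ is null. Thus the singular part of $D^2g$ is exactly the contribution of $E$:
\[
  \nu\nu^\top\sigma=p_\#(\mathbf 1_Ew_1v_1v_1^\top\dd z),
  \qquad
  \sigma=p_\#(\mathbf 1_Ew_1\dd z).
\]
Pairing the first identity with $I-\nu\nu^\top$ gives $\int_Ew_1\{1-\ip{v_1}{\nu(p)}^2\}\dd z=0$. So $v_1=\pm\nu(p)$ a.e.\ on $E\cap\{w_1>0\}$, and \eqref{eq:limitE} equals $\int\ip\nu{M\nu}^2\dd\sigma$.
\end{proof}

\subsection{Convergence of the One-Step Form}

The next estimate lets us apply Lemma~\ref{lem:square} to fields that vary with $\lambda$.

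\begin{lemma}[Weighted active-trace inequality]\label{lem:trace}
For $\phi\in\Hs$,
\[
  \int a_\lambda\phi^2\dd\pl\le C\norm\phi_\pi\norm\phi_\Hs .
\]
Moreover, the embedding of $\Hs$ into $L^2(\pi)$ is compact.
\end{lemma}

\begin{proof}
By density we may take $\phi\in C_c^\infty$. For a Lipschitz vector field $v$,
\begin{equation}\label{eq:ibp}
  \int\phi^2\operatorname{div}v\dd\pl
  =\int\bigl\{\phi^2\ip v{\nabla U_\lambda}-2\phi\ip v{\nabla\phi}\bigr\}\dd\pl .
\end{equation}
Put $t=\norm{\phi\nabla f}_\pl$. The choice $v=\nabla f$ gives
\[
  t^2\le\tau_f\norm\phi_\pl^2+t\bigl(2\norm{\nabla\phi}_\pl+G\norm\phi_\pl\bigr),
\]
so $t\le C\norm\phi_\Hs$. The choice $v=\nabla g_\lambda$ then gives
\[
  \int a_\lambda\phi^2\dd\pl\le G\norm\phi_\pl\bigl(t+G\norm\phi_\pl+2\norm{\nabla\phi}_\pl\bigr),
\]
which is the claimed inequality. Since $\norm{\nabla f(x)}\to\infty$ at infinity, the bound on $t$ makes the $L^2(\pi)$ tails uniformly small on bounded subsets of $\Hs$. Compactness follows from Rellich's theorem on balls.
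\end{proof}

Define
\[
  V_\lambda(M)=\frac1h\int\bigl\{\tr(MAMA)-\tr M^2\bigr\}\dd\pl,
  \qquad
  V(M)=\theta\cS(M)-\cE(M)+\norm{\nabla M}_\pi^2 .
\]

\begin{lemma}[Form convergence]\label{lem:form}
The forms $\cS$ and $\cE$ extend continuously to $\Hs$, and their defining formulas hold for bounded Lipschitz fields. For $M\in\Hs$,
\begin{equation}\label{eq:Vbound}
  |V_\lambda(M)|+|V(M)|\le C\norm M_\pi\norm M_\Hs .
\end{equation}
If $\lambda\to0$ along a sequence, $M_\lambda$ is bounded in $\Hs$, and $M_\lambda\to M$ in $L^2(\pi)$, then $V_\lambda(M_\lambda)\to V(M)$.
\end{lemma}

\begin{proof}
Let $\lambda\to0$ in Lemma~\ref{lem:trace}, using the first part of Lemma~\ref{lem:square}. For $M\in C_c^\infty$ we obtain
\[
  \int\norm M^2\,\pi\dd(\tr D^2g)\le C\norm M_\pi\norm M_\Hs .
\]
This gives the extension and the bound on $V$. Bounded Lipschitz fields are reached by cutoff and mollification, since $\pi\tr D^2g$ is a finite measure by \eqref{eq:fisher}.

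Put $F=\nabla^2f+H_\lambda$. The integrand of $V_\lambda$, including the factor $1/h$, is
\begin{align*}
  &-2\tr(M^2F)+h\tr(MFMF)\\
  &\qquad=-2\tr(M^2F)+\theta\lambda\tr(MH_\lambda MH_\lambda)+O\bigl(h(1+a_\lambda)\norm M^2\bigr).
\end{align*}
Since $h\norm F_\op\le C$, the associated symmetric bilinear form is bounded by $C(1+a_\lambda)\norm M\norm{M'}$. Lemma~\ref{lem:trace} now gives the bound on $V_\lambda$. Applied to $M-M'$ and $M+M'$, together with Cauchy--Schwarz, it also gives
\begin{equation}\label{eq:modulus}
  |V_\lambda(M)-V_\lambda(M')|\le C\bigl(\norm M_\Hs+\norm{M'}_\Hs\bigr)^{3/2}\norm{M-M'}_\pi^{1/2}.
\end{equation}

For a fixed $M\in C_c^\infty$, use \eqref{eq:ratio} to replace $\pl$ by $\pi$. Then apply the two parts of Lemma~\ref{lem:square} to $\pi M^2$ and $\sqrt\pi M$, respectively. This shows $V_\lambda(M)\to V(M)$. In the general case the limit $M$ belongs to $\Hs$. Approximate it in $\Hs$ by $M'\in C_c^\infty$, and apply \eqref{eq:modulus} to $M_\lambda$ and $M'$.
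\end{proof}

\subsection{Growth Along the Langevin Diffusion}

Let $(Z_t)$ be the stationary solution of
\[
  \mathrm dZ_t=-\nabla U_\lambda(Z_t)\dd t+\sqrt2\dd W_t,\qquad Z_0\sim\pl .
\]
Its semigroup $S_t$ is self-adjoint on $L^2(\pl)$, with Dirichlet form $\norm{\nabla\phi}_\pl^2$ on $\Hs$. It acts on fields entrywise. Put
\[
  \Xi_{k,n}=\norm{A(Z_{(k+n-1)h})\cdots A(Z_{kh})}^2 .
\]
The law of $\Xi_{k,n}$ does not depend on $k$.

\begin{proposition}[Reference growth rate]\label{prop:reference}
The number $\Gamma_\lambda^{\mathrm{ref}}=\limsup_n(nh)^{-1}\log\E\,\Xi_{0,n}$ tends to $\Gamma(\theta)$ as $\lambda\to0$. Moreover, $\E\,\Xi_{0,n}^2\le d^2e^{Cnh}$.
\end{proposition}

\begin{proof}
\emph{Reduction to an operator norm.} On square-integrable fields define the bounded self-adjoint operator
\[
  KM=S_{h/2}\bigl(A\,(S_{h/2}M)\,A\bigr),
  \qquad\text{and put}\qquad
  \kappa=\sup_{\norm M_\pl=1}\ip M{KM}_\pl .
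\]
The Markov property and $S_tI=I$ give $\E\,\Xi_{0,n}=\ip I{K^nI}_\pl$.

The operator $K$ preserves positive semidefinite fields, and two such fields have a nonnegative inner product. Write $M=M_+-M_-$ and $|M|=M_++M_-$. Then $|\ip M{KM}_\pl|\le\ip{|M|}{K|M|}_\pl$, so $\kappa$ is the norm of $K$. If $-I\preceq M\preceq I$, then $\ip{I+M}{K^n(I-M)}_\pl\ge0$. For even $n$ and $M\neq0$, this and Jensen's inequality for the spectral measure give
\[
  \ip I{K^nI}_\pl\ge\ip M{K^nM}_\pl
  \ge\norm M_\pl^2\left(\frac{\ip M{KM}_\pl}{\norm M_\pl^2}\right)^{n}.
\]
Bounded fields are dense, and $\ip I{K^nI}_\pl\le d\kappa^n$. Therefore $\Gamma_\lambda^{\mathrm{ref}}=h^{-1}\log\kappa$. By \eqref{eq:Vbound}, $\Gamma(\theta)$ is finite. So it suffices to show that $(\kappa-1)/h\to\Gamma(\theta)$.

For $N=S_{h/2}M$ we have $\ip M{KM}_\pl=\norm N_\pl^2+hV_\lambda(N)$. The spectral theorem and the inequalities $1-u\le e^{-u}\le1-ue^{-u}$ give
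\begin{equation}\label{eq:spectral}
  \norm M_\pl^2-h\norm{\nabla M}_\pl^2\le\norm N_\pl^2\le\norm M_\pl^2-h\norm{\nabla N}_\pl^2 .
\end{equation}
The first inequality is used for $M\in\Hs$, and the second for any $M\in L^2(\pl)$.

\emph{Lower bound.} Fix $M\in C_c^\infty$ with $\norm M_\pi=1$. Then $\norm{\nabla N}_\pl\le\norm{\nabla M}_\pl$ and $\norm{N-M}_\pl^2\le h\norm{\nabla M}_\pl^2$. By Lemma~\ref{lem:form} and \eqref{eq:spectral},
\[
  \liminf_{\lambda\to0}\frac{\kappa-1}h\ge V(M)-\norm{\nabla M}_\pi^2=\theta\cS(M)-\cE(M).
\]

\emph{Upper bound.} Choose $M_\lambda$ with $\norm{M_\lambda}_\pl=1$ and $\ip{M_\lambda}{KM_\lambda}_\pl\ge\kappa-h^2$. For $N_\lambda=S_{h/2}M_\lambda$,
\[
  \frac{\kappa-1}h-h
  \le V_\lambda(N_\lambda)-\frac{1-\norm{N_\lambda}_\pl^2}h
  \le V_\lambda(N_\lambda)-\norm{\nabla N_\lambda}_\pl^2 .
\]
The left side is bounded below, and $V_\lambda(N_\lambda)\le C(1+\norm{\nabla N_\lambda}_\pl)$. Hence $N_\lambda$ is bounded in $\Hs$ and $\norm{N_\lambda}_\pl\to1$. By Lemma~\ref{lem:trace}, every sequence $\lambda\to0$ has a subsequence along which $N_\lambda\to N$ strongly in $L^2(\pi)$ and weakly in $\Hs$, with $\norm N_\pi=1$. Along it, Lemma~\ref{lem:form} and weak lower semicontinuity give
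\[
  \limsup\frac{\kappa-1}h\le V(N)-\norm{\nabla N}_\pi^2\le\Gamma(\theta).
\]

\emph{Second moment of $\Xi$.} We have $\norm A_\op\le1+ha_\lambda$ and $ha_\lambda\le d\theta$, so $\norm A_\op^4\le1+Cha_\lambda$. Hence $\E\,\Xi_{0,n}^2\le d^2\ip1{\widetilde K^n1}_\pl$ for the nonnegative scalar operator $\widetilde K=S_{h/2}(1+Cha_\lambda)S_{h/2}$. If $\norm\phi_\pl=1$ and $\psi=S_{h/2}\phi$, then \eqref{eq:spectral} and Lemma~\ref{lem:trace} give
\[
  \ip\phi{\widetilde K\phi}_\pl
  \le1-h\norm{\nabla\psi}_\pl^2+Ch\bigl(1+\norm{\nabla\psi}_\pl\bigr)\le1+Ch . \qedhere
\]
\end{proof}

\subsection{Transfer to the MYULA Chain}

MYULA is not reversible in general, and $\hp$ is not explicit. Two lemmas deal with these points. Put $\psi_n(x)=\E[\norm{J_n}^2\mid X_0=x]$ and $k_n=\lceil\sqrt n\,\rceil$.

\begin{lemma}[Change of initial law]\label{lem:initial}
Fix $\lambda$. For every probability measure $\mu$ with $\int e^{\norm x}\dd\mu<\infty$,
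\[
  \limsup_{n\to\infty}\frac1{nh}\log\int Q^{k_n}\psi_n\dd\mu=\Gamma_\lambda(\theta).
\]
\end{lemma}

\begin{proof}
Run chains $X$ and $X'$ with common noise from two such laws $\mu$ and $\mu'$. Write $k=k_n$ and $\Omega_n=\{(1-mh)^k\norm{X_0-X_0'}^2\le1\}$. By the moment assumption, $\Pp(\Omega_n^c)$ decays faster than every exponential in $n$.

Given the past up to time $k-1$, the vectors $X_k$ and $X_k'$ are Gaussian with covariance $2hI$. On $\Omega_n$, by \eqref{eq:coarse}, the squared distance between their means is at most $r^2=1+8hG^2/m$. For $q>1$, H\"older's inequality with the Gaussian likelihood ratio, followed by Jensen's inequality, yields
\[
  \E[\psi_n(X_k);\Omega_n]\le e^{r^2/\{4h(q-1)\}}\bigl(\E\,\psi_n(X_k')^q\bigr)^{1/q}.
\]
Since $\psi_n\le b_n:=d(1+\theta)^{2n}$, it follows that
\[
  \E\psi_n(X_k)\le e^{r^2/\{4h(q-1)\}}\,b_n^{1-1/q}\bigl(\E\psi_n(X_k')\bigr)^{1/q}+b_n\Pp(\Omega_n^c).
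\]
Take exponential rates in $n$, and then let $q\downarrow1$. The rate for $\mu$ is at most the rate for $\mu'$. By symmetry the two are equal, and we may take $\mu'=\hp$.
\end{proof}

Let $\underline t=h\lfloor t/h\rfloor$. The solution of
\[
  \mathrm d\widehat Z_t=-\nabla U_\lambda(\widehat Z_{\underline t})\dd t+\sqrt2\dd W_t,
  \qquad\widehat Z_0\sim\pl,
\]
is a MYULA chain at the times $kh$.

\begin{lemma}[Change of path law]\label{lem:girsanov}
The laws of $\widehat Z$ and $Z$ on $[0,t]$ are equivalent. Let $R_t$ be the density of the first with respect to the second, evaluated at $Z$. For every $q\in\R$,
\[
  \limsup_{\lambda\to0}\ \limsup_{t\to\infty}\frac1t\log\E R_t^q\le0 .
\]
\end{lemma}

The proof is in Appendix~\ref{app:girsanov}.

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(i) Write $\Xi=\Xi_{k_n,n}$ and $R=R_{(k_n+n)h}$. Then $\E[R\,\Xi]=\int Q^{k_n}\psi_n\dd\pl$, whose rate is $\Gamma_\lambda(\theta)$ by Lemma~\ref{lem:initial}. For $0<\eps<1/2$, H\"older's inequality gives
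\begin{align*}
  \E[R\,\Xi]&\le(\E\,\Xi)^{1-2\eps}\,(\E\,\Xi^2)^\eps\,(\E R^{1/\eps})^\eps,\\
  \E\,\Xi&\le(\E[R\,\Xi])^{1-2\eps}\,(\E\,\Xi^2)^\eps\,(\E R^{2-1/\eps})^\eps .
\end{align*}
By Proposition~\ref{prop:reference} and Lemma~\ref{lem:girsanov}, as $\lambda\to0$ with $\eps$ fixed,
\[
  \Gamma_\lambda(\theta)\le(1-2\eps)\Gamma_\lambda^{\mathrm{ref}}+C\eps+o(1),
  \qquad
  \Gamma_\lambda^{\mathrm{ref}}\le(1-2\eps)\Gamma_\lambda(\theta)+C\eps+o(1).
\]
Here $C$ does not depend on $\eps$. Let $\lambda\to0$ and then $\eps\to0$.

(ii) If $\Bs=0$, then $\sigma=0$ and $\cS=0$. Otherwise $M=I$ has $\cS(I)=\Bs$ and $\cE(I)=2\Br+2\Bs$, which gives the upper bound. For the lower bound, note that
\begin{equation}\label{eq:coercive}
  \cE(M)\ge2\cS(M)+\norm{\nabla M}_\pi^2+2m\norm M_\pi^2,
\end{equation}
and that $\cS(M)\le C\norm M_\Hs^2$ by Lemma~\ref{lem:form}.

(iii) We have $\theta\cS-\cE\le-(1-\theta/\theta_*)\cE$, so \eqref{eq:coercive} gives the bound on $\Gamma(\theta)$. By (i), $\Gamma_\lambda(\theta)<0$ for small $\lambda$.

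Let $x_s=x+s(y-x)$, and let $\mu$ be the law of $x_s$ for $s$ uniform on $[0,1]$. The curve $s\mapsto X_k^{x_s}$ is Lipschitz with constant $(1+\theta)^k\norm{x-y}$. For $j\ge1$, $X_j^{x_s}$ has a density. By Fubini's theorem, almost surely and for a.e.\ $s$, the map $T_h$ has derivative $A$ at all these points. The chain rule and Jensen's inequality give, for $k\ge1$,
\[
  \E\norm{X_{k+n}^x-X_{k+n}^y}^2\le(1+\theta)^{2k}\norm{x-y}^2\int Q^k\psi_n\dd\mu .
\]
Take $k=k_n$ and apply Lemma~\ref{lem:initial}. This proves \eqref{eq:twopoint} along the times $n+k_n$. Consecutive such times differ by at most two, and $T_h$ is Lipschitz, so \eqref{eq:twopoint} holds along all times. Finally, \eqref{eq:Y} and stationarity give
\begin{equation}\label{eq:Yupper}
  (\E\norm{Y_n}^2)^{1/2}\le h\sum_{j=0}^{n-1}(\E\norm{J_j}^2)^{1/2},
\end{equation}
and the series converges when $\Gamma_\lambda(\theta)<0$.

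(iv) By the definition of $\theta_*$, some field has $\theta\cS(M)>\cE(M)$. Thus $\Gamma(\theta)>0$, and $\Gamma_\lambda(\theta)>0$ for small $\lambda$. By \eqref{eq:Yupper}, the rate of $\E\norm{Y_n}^2$ is at most $\Gamma_\lambda(\theta)$. By stationarity, $Y_{n+1}-hJ_{1,n+1}$ has the law of $Y_n$. Hence
\[
  h(\E\norm{J_n}^2)^{1/2}\le(\E\norm{Y_{n+1}}^2)^{1/2}+(\E\norm{Y_n}^2)^{1/2},
\]
which gives the reverse inequality.
\end{proof}

\section{Volume Growth and Loss of Synchronization}\label{sec:chaos}

Growth of a second moment can be caused by rare paths. We now show that typical paths can be unstable too. Call $g$ \emph{polyhedral} if it is the maximum of finitely many affine functions. In that case $\nabla^2g=0$ and $\Br=\int\Delta f\dd\pi\le\tau_f$. Define
\[
  \Sigma_\lambda(\theta)=\frac1h\int\log|\det A|\dd\hp .
\]
This is the sum of the Lyapunov exponents of the chain, per unit of time.

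\begin{theorem}[Lyapunov sum and chaos]\label{thm:chaos}
Let Assumption~\ref{ass:f} hold, let $g$ be polyhedral, and let $\theta\ne1$. Then
\begin{equation}\label{eq:sum}
  \lim_{\lambda\to0}\Sigma_\lambda(\theta)=\frac{\log|1-\theta|}\theta\,\Bs-\Br .
\end{equation}
If this limit is positive, then for every sufficiently small $\lambda$ there is $r>0$ with the following property. For every $x$, almost surely, Lebesgue-a.e.\ $y$ satisfies
\[
  \liminf_{n\to\infty}\frac1{nh}\log\norm{D_yX_n^y}_\op\ge\frac{\Sigma_\lambda(\theta)}d>0
  \qquad\text{and}\qquad
  \limsup_{n\to\infty}\norm{X_n^x-X_n^y}\ge r .
\]
\end{theorem}

We call the chain \emph{chaotic} when these two conclusions hold. By \eqref{eq:coarse}, $r\le G\sqrt{8h/m}$. The chaos is thus confined to small scales, which is consistent with accuracy in law.

\subsection{The stationary active trace}

We use two results of \cite{XZ1}. Let $\mu_k$ be the law of $X_k$, and suppose that $\mu_0$ has finite second moment and $\KL(\mu_0\Vert\pl)<\infty$. Put $B_k=h^{-1}\int_0^h\E P_ta_\lambda(T_hX_k)\dd t$. By \cite[Lemma~3.4]{XZ1},
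\begin{equation}\label{eq:heat}
  hB_k=\E g_\lambda(X_{k+1})-\E g_\lambda(T_hX_k).
\end{equation}
By \cite[Theorem~5.5]{XZ1}, there are universal $c_0,C_0>0$ such that, if $hL_f\le c_0$,
\begin{equation}\label{eq:XZ}
  W_2^2(\mu_{k+1},\pl)+2h\KL(\mu_{k+1}\Vert\pl)
  \le(1-mh)W_2^2(\mu_k,\pl)+C_0(\tau_f+G^2+B_k)h^2 .
\end{equation}

\begin{lemma}[Active trace under the invariant law]\label{lem:stationary}
Under Assumptions~\ref{ass:f} and~\ref{ass:g}, $\KL(\hp\Vert\pl)\le Ch$ for small $\lambda$. In particular, $\hp\to\pi$ in total variation. Moreover,
\[
  \lim_{\lambda\to0}\int a_\lambda\dd\hp=\int\tr\nabla^2g\dd\pi+\Bs .
\]
\end{lemma}

\begin{proof}
Take $\mu_0=\hp$, which Lemma~\ref{lem:invariant} permits. By \eqref{eq:heat} and stationarity,
\[
  hB_0=\E\{g_\lambda(X_0)-g_\lambda(T_hX_0)\}\le hG\,\E\norm{\nabla U_\lambda(X_0)}\le Ch .
\]
Now \eqref{eq:XZ} gives the entropy bound. Pinsker's inequality and \eqref{eq:ratio} give the convergence in total variation.

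Since $a_\lambda$ may be of order $1/h$, we use half of the heat step to smooth it. Gaussian integration by parts shows that $b=P_{h/2}a_\lambda$ satisfies
\[
  0\le b(x)=h^{-1/2}\,\E\ip{\nabla g_\lambda(x+\sqrt h\,\xi)}\xi\le G\sqrt{d/h}.
\]
Consider the densities
\[
  \rho_1=((T_h)_\#\hp)P_{h/2},\qquad\rho_2=((T_h)_\#\pl)P_{h/2},\qquad\rho_3=\pl P_{h/2}.
\]
Data processing gives $\KL(\rho_1\Vert\rho_2)\le Ch$. Joint convexity gives $\KL(\rho_2\Vert\rho_3)\le\frac h2\norm{\nabla U_\lambda}_\pl^2\le Ch$. Since $\int(\sqrt\rho-\sqrt{\rho'})^2\dd x\le\KL(\rho\Vert\rho')$, the triangle inequality yields
\[
  \left|\Bigl(\int b\dd\rho_1\Bigr)^{1/2}-\Bigl(\int b\dd\rho_3\Bigr)^{1/2}\right|
  \le(\sup b)^{1/2}\,\norm{\sqrt{\rho_1}-\sqrt{\rho_3}}_{L^2(\mathrm dx)}\le Ch^{1/4}.
\]
By invariance, $\int b\dd\rho_1=\int a_\lambda\dd\hp$. By integration by parts, \eqref{eq:gradconv} and dominated convergence,
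\[
  \int b\dd\rho_3=\int\ip{P_h\nabla g_\lambda}{\nabla U_\lambda}\dd\pl
  \longrightarrow\int\ip{\nabla g}{\nabla U}\dd\pi .
\]
The claim follows from \eqref{eq:fisher}.
\end{proof}

\subsection{Volume expansion on prox-cells}

Write $g=\max_j\ell_j$ with $\ell_j$ affine. For a nonempty index set $\alpha$, define the \emph{cell}
\[
  \mathcal C_\alpha=\{p:\ell_j(p)=g(p)\text{ for all }j\in\alpha\}
  +\lambda\operatorname{conv}\{\nabla\ell_j:j\in\alpha\}.
\]
By \eqref{eq:minty}, these closed convex polyhedra cover $\R^d$. Let $N_g$ be their number. Let $\Pi_\alpha$ be the orthogonal projection onto the span of the vectors $\nabla\ell_i-\nabla\ell_j$ with $i,j\in\alpha$. Differences of points of the first summand are orthogonal to this span. Hence
\begin{equation}\label{eq:cell}
  \lambda\{\nabla g_\lambda(x)-\nabla g_\lambda(x')\}=\Pi_\alpha(x-x'),\qquad x,x'\in\mathcal C_\alpha .
\end{equation}
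This is the general form of the prox-cell formula in \cite[Lemma~7.8]{XZ1}. We may therefore choose $H_\lambda$ so that $\Pi=\lambda H_\lambda$ is an orthogonal projection at every point. Its rank is $\lambda a_\lambda$.

\begin{lemma}[Expansion prevents merging]\label{lem:nosync}
If $g$ is polyhedral, $\theta\ge2$ and $\Sigma_\lambda(\theta)>0$, then the chain is chaotic.
\end{lemma}

\begin{proof}
For $\theta\ge2$ and any orthogonal projection $\Pi$, we have $\norm{(I-\theta\Pi)v}\ge\norm v$. Since $hL_f\le1/2$, the singular values of $A$ are at least $1/2$, so $\log|\det A|$ is bounded. For the same reason, \eqref{eq:cell} shows that $T_h$ is injective on each cell. Thus $T_h$ is at most $N_g$-to-one.

Let $E_r$ be the set of points $z$ such that the closed ball $\bar B(z,r)$ lies in no cell. As $r\downarrow0$, these sets decrease to a subset of the cell boundaries, which is null. Fix $r>0$ with
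\begin{equation}\label{eq:r}
  \hp(E_r)\log N_g<h\Sigma_\lambda(\theta).
\end{equation}

Fix $x$, and let $c_n$ count the times $k<n$ with $X_k^x\in E_r$. Each $X_k^y$ with $k\ge1$ has a density, so it almost surely avoids the null set where $DT_h=A$ fails. By Lemma~\ref{lem:invariant} and Fubini's theorem, the following hold almost surely. First, $c_n/n\to\hp(E_r)$. Second, for a.e.\ $y$, all the derivatives $D_yX_n^y$ exist and
\[
  n^{-1}\log|\det D_yX_n^y|\to h\Sigma_\lambda(\theta).
\]
Fix such a realization of the noise. The bound on the operator norm follows from $|\det J|\le\norm J_\op^d$.

For an integer $n_0$, let $\mathcal W$ be the set of $y$ with $\norm{X_k^y-X_k^x}\le r$ for all $k\ge n_0$. If $k\ge n_0$ and $X_k^x\notin E_r$, then $T_h$ is injective on $\{X_k^y:y\in\mathcal W\}$. Hence, for $n\ge n_0$, the Lipschitz map $y\mapsto X_n^y$ is at most $N_g^{n_0+c_n}$-to-one on $\mathcal W$. Its image lies in a ball of radius $r$. The area formula gives
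\[
  \int_{\mathcal W}N_g^{-c_n}\,|\det D_yX_n^y|\dd y\le N_g^{n_0}\operatorname{vol}\bar B(0,r).
\]
By \eqref{eq:r}, the integrand tends to infinity a.e. Fatou's lemma forces $\mathcal W$ to be null. Taking the union over $n_0$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:chaos}]
For $\theta\ne1$, the matrix $I-\theta\Pi$ has determinant $(1-\theta)^{\lambda a_\lambda}$ and inverse $I+\frac\theta{1-\theta}\Pi$. Hence, for small $\lambda$ and uniformly in $x$,
\begin{align*}
  \log|\det A|
  &=\lambda a_\lambda\log|1-\theta|+\log\det\bigl\{I-h(I-\theta\Pi)^{-1}\nabla^2f\bigr\}\\
  &=\lambda a_\lambda\log|1-\theta|-h\Delta f+O(h\lambda a_\lambda+h^2).
\end{align*}
Divide by $h=\theta\lambda$ and integrate against $\hp$. Since $\Delta f$ is bounded, Lemma~\ref{lem:stationary} gives \eqref{eq:sum}. A positive limit requires $\theta>2$, so Lemma~\ref{lem:nosync} applies for small $\lambda$.
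\end{proof}

\section{Examples}\label{sec:examples}

The reference active trace of \cite{XZ1} is bounded in $\lambda$ for lasso, generalized lasso and group lasso alike. The singular active trace separates these penalties.

\subsection{The centered elastic net}

\begin{proposition}[Exact threshold]\label{prop:elastic}
Let $f(x)=\frac m2\norm x^2$ and $g(x)=\gamma\sum_i|x_i|$ with $\gamma>0$. Let $\pi_1$ be the density of one coordinate under $\pi$. Then
\[
  \theta_*=1+\frac d{\E_\pi g},
  \qquad
  \lim_{\lambda\to0}\frac{\Sigma_\lambda(\theta)}d=2\gamma\pi_1(0)\,\frac{\log|1-\theta|}\theta-m
  \quad(\theta\ne1).
\]
\end{proposition}

\begin{proof}
On each hyperplane $\{x_i=0\}$, the measure $\sigma$ is $2\gamma$ times surface measure and $\nu=e_i$. So $\Bs=2\gamma d\,\pi_1(0)$ and $\Br=md$, which gives the second formula.

Put $m_j=\int|t|^j\pi_1(t)\dd t$ and
\[
  u(s)=\int_0^\infty t\,e^{-mt|s|}\,\pi_1(t)\dd t .
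\]
This function is even, positive, bounded and Lipschitz, and $-u'(0+)/u(0)=mm_2/m_1$. For $s>0$,
\[
  u''-(ms+\gamma)u'-2mu=-m\int_0^\infty\partial_t\bigl\{t^2e^{-mts}\pi_1(t)\bigr\}\dd t=0 .
\]
Integrating by parts on each half-line gives, for $\phi\in C_c^\infty(\R)$ and for $\phi=u$,
\[
  \int(\phi'^2+2m\phi^2)\dd\pi_1
  =\int u^2\{(\phi/u)'\}^2\dd\pi_1+\frac{mm_2}{\gamma m_1}\cdot2\gamma\pi_1(0)\phi(0)^2 .
\]
Apply this to $M_{ii}$ as a function of $x_i$, integrate over the other coordinates, and sum over $i$. With \eqref{eq:coercive}, we obtain
\[
  \cE(M)\ge\Bigl(2+\frac{mm_2}{\gamma m_1}\Bigr)\cS(M).
\]
Equality holds for $M(x)=u(x_1)e_1e_1^\top$. Finally, integration by parts gives $mm_2+\gamma m_1=1$, and $\E_\pi g=d\gamma m_1$.
\end{proof}

For $m=\gamma=1$ the threshold is about $2.9$. Since $2\pi_1(0)\ge\gamma$ and $\log3>1$, the chain with $h=4\lambda$ is chaotic for small $\lambda$ whenever $\gamma^2\ge4m$.

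In this example $J_n$ is diagonal, and all Lyapunov exponents equal $\Sigma_\lambda(\theta)/d$. Their limit becomes negative again for large $\theta$. In that range $J_n\to0$ almost surely, although its second moment grows exponentially.

\subsection{Generalized lasso and anisotropic total variation}

\begin{proposition}[Strong penalties are chaotic]\label{prop:genlasso}
Let $f$ satisfy Assumption~\ref{ass:f}, and let $g(x)=\gamma\sum_{j=1}^J|d_j^\top x|$ with $J\ge1$ and $d_j\ne0$. Put $K_f=d+\norm{\nabla f(0)}^2/(4m)$. Then
\[
  \Bs\ge\frac{\gamma^2}{4K_f^2}\Bigl(\sum_j\norm{d_j}\Bigr)^2-\tau_f .
\]
The ratio $\theta_*$ is finite for every $\gamma>0$, and $\theta_*=2+O(\gamma^{-2})$ as $\gamma\to\infty$. For every $\theta>2$ there is $\gamma_0$ such that, if $\gamma\ge\gamma_0$, the chain is chaotic for all sufficiently small $\lambda$.
\end{proposition}

\begin{proof}
We have $\int\ip{\nabla U}x\dd\pi=d$, $\ip{\nabla g(x)}x=g(x)$ a.e., and $\ip{\nabla f(x)}x\ge-\norm{\nabla f(0)}^2/(4m)$. Thus $\E_\pi g\le K_f$.

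Every one-dimensional marginal density of $\pi$ is at most $\frac12\int\norm{\nabla\pi}\dd x\le\frac12\norm{\nabla U}_\pi$. A real random variable with density at most $b$ has mean absolute value at least $1/(4b)$. Hence
\[
  K_f\ge\E_\pi g\ge\frac{\gamma\sum_j\norm{d_j}}{2\norm{\nabla U}_\pi}.
\]
The bound on $\Bs$ follows from \eqref{eq:fisher} and $\Br\le\tau_f$. For every $\gamma>0$, $g$ is polyhedral and not affine, so $\sigma\ne0$. The remaining claims follow from Theorems~\ref{thm:main} and~\ref{thm:chaos}.
\end{proof}

Thus, for any given $f$ and $(d_j)$, no ratio above $2$ is stable for all penalty weights. Anisotropic total variation is the case in which the $d_j$ are edge differences.

\subsection{Group lasso and isotropic total variation}

\begin{proposition}[Stability at every ratio]\label{prop:group}
Let $f$ satisfy Assumption~\ref{ass:f}, and let $g(x)=\sum_{j=1}^J\norm{D_jx}$, where every matrix $D_j$ has rank at least two. Then $\theta_*=\infty$. The exponent $\Gamma(\theta)$ does not depend on $\theta$ and is at most $-2m$.
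\end{proposition}

\begin{proof}
The Hessian of $(\eps+\norm{D_jx}^2)^{1/2}$ converges a.e.\ as $\eps\to0$. Its operator norm is at most $\norm{D_j}_\op^2/\norm{D_jx}$, which is locally integrable because $\ker D_j$ has codimension at least two. By dominated convergence, $g\in W^{2,1}_{\mathrm{loc}}$. So $\cS=0$, and \eqref{eq:coercive} completes the proof.
\end{proof}

This covers group lasso with blocks of size at least two, overlapping or not. It also covers isotropic total variation on a periodic two-dimensional grid. For group lasso and $\theta>2$, the Euler map still expands near the block centers, but the chain visits these regions too rarely to affect the limiting exponent.

\section{Conclusion}

The invariant law of MYULA approaches the target at every ratio $h/\lambda$, but the tangent dynamics retains a dependence on this ratio through the singular active trace. We obtained the exact small-step threshold for mean-square stability for all convex Lipschitz penalties, and the limiting sum of the Lyapunov exponents for polyhedral ones.

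Our results are asymptotic in $\lambda$ for a fixed target, and they do not quantify how small $\lambda$ must be. They leave the case $\theta=\theta_*$ undecided. Positivity of the Lyapunov sum is only a sufficient condition for chaos, and the limit of the top exponent for nonproduct targets remains open.

\appendix

\section{Proof of the Invariant-Law Lemma}\label{app:invariant}

\begin{proof}[Proof of Lemma~\ref{lem:invariant}]
Put $z=x-y$, $u=\nabla f(x)-\nabla f(y)$ and $v=\nabla g_\lambda(x)-\nabla g_\lambda(y)$. Then $\ip zv\ge0$, $\norm v\le2G$, $\norm u^2\le L_f\ip zu$ and $\ip zu\ge m\norm z^2$. Since $hL_f\le1/2$,
\[
  \norm{T_hx-T_hy}^2\le\norm z^2-2h(1-hL_f)\ip zu+8h^2G^2\le(1-mh)\norm z^2+8h^2G^2 .
\]
Iterating gives \eqref{eq:coarse}.

The minimizer $x_*$ of $U_\lambda$ is a fixed point of $T_h$, and it lies within $G/m$ of the minimizer of $f$. For $\phi_1(x)=\norm{x-x_*}^2$ we therefore have
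\[
  Q\phi_1\le(1-mh)\phi_1+8h^2G^2+2hd .
\]
For $\phi_2(x)=e^{\norm{x-x_*}}$ we have $Q\phi_2\le C\phi_2^{\sqrt{1-mh}}\le\phi_2/2+C_h$, with a finite $C_h$ depending on $h$.

The transition density is continuous, positive and bounded, so the chain is irreducible and compact sets are small. The drift inequalities then imply positive Harris recurrence, the two moment bounds, and the law of large numbers \cite[Theorems~11.3.4, 14.3.7 and~17.0.1]{MT}. The density of $\hp=\hp Q$ is bounded because the transition density is.
\end{proof}

\section{Proof of the Change-of-Measure Estimate}\label{app:girsanov}

\begin{proof}[Proof of Lemma~\ref{lem:girsanov}]
Both drifts are bounded on $[0,t]$ along every continuous path. Hence both laws are equivalent to that of $Z_0+\sqrt2\,W$ \cite[Theorem~7.7]{LS}. With $\eta_s=\nabla U_\lambda(Z_s)-\nabla U_\lambda(Z_{\underline s})$, Girsanov's formula reads
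\[
  R_t=\exp\Bigl\{\frac1{\sqrt2}\int_0^t\ip{\eta_s}{\mathrm dW_s}-\frac14\int_0^t\norm{\eta_s}^2\dd s\Bigr\}.
\]
A stochastic exponential has mean at most one. So Cauchy--Schwarz gives, with $b=q^2+|q|$,
\[
  (\E R_t^q)^2\le\E\exp\Bigl\{b\int_0^t\norm{\eta_s}^2\dd s\Bigr\}.
\]

\emph{Reduction to one block of time.} The measure $\pl$ is $m$-strongly log-concave. Therefore $S_t$ is a contraction from $L^{p}(\pl)$ to $L^{p'}(\pl)$ whenever $e^{2mt}\ge(p'-1)/(p-1)$ \cite[Theorem~5.2.3 and Section~5.7]{BGL}. Choose a multiple $t_0\in[2/m,3/m]$ of $h$. Then $S_{t_0}$ is a contraction from $L^{4/3}$ to $L^4$. Put
\[
  \zeta_j=b\int_{jt_0}^{(j+1)t_0}\norm{\eta_s}^2\dd s,\qquad
  \beta=(\E e^{4\zeta_0})^{1/2},\qquad
  \mathcal R\phi(x)=\E[e^{2\zeta_0}\phi(Z_{t_0})\mid Z_0=x].
\]
By H\"older's inequality and stationarity, $\mathcal R$ maps $L^4$ to $L^{4/3}$ with norm at most $\beta$. By the Markov property,
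\[
  \E\exp\Bigl\{2\sum_{j<n}\zeta_{2j}\Bigr\}=\int(S_{t_0}\mathcal R)^n1\dd\pl\le\beta^n .
\]
The odd blocks satisfy the same bound. By Cauchy--Schwarz, $\E\exp\sum_{j<2n}\zeta_j\le\beta^n$. Thus
\[
  \limsup_{t\to\infty}\frac1t\log\E R_t^q\le\frac{\log\beta}{4t_0},
\]
and it remains to prove that $\beta\to1$.

\emph{The one-block estimate.} By Jensen's inequality and stationarity,
\[
  1\le\beta^2\le\sup_{0\le s<h}\E\exp\{(12b/m)\norm{\eta_s}^2\}.
\]
For $0\le s<h$,
\[
  \norm{\eta_s}\le2G+L_f\norm{Z_s-Z_0},
  \qquad
  \norm{Z_s-Z_0}^2\le2s\int_0^s\norm{\nabla U_\lambda(Z_u)}^2\dd u+4\norm{W_s}^2 .
\]
Uniformly in $\lambda$, $\pl$ has Gaussian tails and $\nabla U_\lambda$ grows at most linearly. So for every $c>0$, as $\lambda\to0$,
\[
  \sup_{s<h}\E e^{c\norm{Z_s-Z_0}^2}
  \le\Bigl(\int e^{4ch^2\norm{\nabla U_\lambda}^2}\dd\pl\Bigr)^{1/2}(1-16ch)^{-d/4}\longrightarrow1 .
\]
In particular, the variables $\exp\{(12b/m)\norm{\eta_s}^2\}$ are bounded in $L^2$ for small $\lambda$, and $\sup_{s<h}\E\norm{Z_s-Z_0}\to0$.

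Given $\eps>0$, choose a Lipschitz vector field $v$ with $\norm{\nabla g-v}_\pi\le\eps$. By stationarity,
\[
  \E\norm{\eta_s}\le2\norm{\nabla g_\lambda-v}_\pl+\{L_f+\Lip(v)\}\,\E\norm{Z_s-Z_0}.
\]
By \eqref{eq:gradconv} and \eqref{eq:ratio}, the right side is at most $2\eps+o(1)$, uniformly in $s<h$. Hence $\eta_s\to0$ in probability, uniformly in $s<h$. Uniform integrability now gives $\beta\to1$.
\end{proof}

\end{document}
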